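# Age of Coded Updates in Gossip Networks Under Key Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source splits each update into keys, any $k+1$ of which decode it, and hands keys to $n$ of the $m$ nodes of a fully connected homogeneous gossip network. A node may transmit only its own key. In the model of Bayram, Bastopcu, Belabbas and Başar, the other $m-n$ nodes therefore do not help to spread the update. However, a node that has decoded an update can compute its own key. We ask what version age results if it then gossips that key, and we answer for fixed $k\ge1$, fixed rates and $k+1\le n=o(m)$.

With memory and $n$ permanent subscribers, the age falls from $\Theta(m/n)$ to $\Theta((m/n)^{k/(k+1)})$. If at least one key of each update goes to a randomly selected node, the age is $\Theta((m/(n+\ln m))^{k/(k+1)})$, and no nonanticipating placement of the keys achieves a smaller order. In this case we also find the leading constant, and show that it is optimal, when there are $o(\ln m)$ subscribers or $n/\ln m\to\infty$. For $k=1$ and $n=o(\ln m)$, the age is then asymptotic to $2\pi\rho\sqrt{m/\ln m}$, where $\rho$ is the ratio of the update rate to the gossip rate. Without memory, regeneration changes the age only by a factor $1+o(1)$.

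## I. Introduction

When an update is protected by a threshold code such as Shamir's scheme [3], a receiver must gather $k+1$ distinct keys before it learns anything. Bayram et al. [1], [2] studied how fresh such updates can be kept by gossip. In [1], the source gives the keys of each update to $s$ subscribers and to $n-s$ randomly selected nonsubscribers among $m$ nodes. No node forwards the key of another node, so no channel ever carries enough keys to reveal an update.

In this work, we examine an option that this restriction leaves open. A node that has decoded an update knows the whole sharing polynomial, so it can compute the key that the source would have given to it. If it gossips that key, each channel still carries only the key of its sender. We call this *key regeneration*. We ask how much it lowers the age, and how the source should place its keys when the nodes use it.

Freshness is commonly measured by the age of information [4] or, in gossip networks, by the version age [5], [6]; see [7] for a survey. Network coding for timely gossip is studied in [8], where nodes may mix the packets they receive. Re-encoding after decoding is a known device in information dispersal [9]. Reference [10] bounds the delay of a single update, in synchronous rounds, when a replica relays it only after hearing from a threshold number of others.

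The static form of this threshold rule is bootstrap percolation. On the random graph $G(m,p)$, reference [11] finds the critical number of initially active nodes. References [12], [13] show that a contagious set of $k+1$ nodes appears when $p$ has order $(m\ln^k m)^{-1/(k+1)}$, and [14] gives large deviations for the final active set. If $p$ is read as the probability that an edge is activated in a time window, these results suggest the orders of magnitude found below. We also use the threshold construction of [15], [16].

None of these works gives the age of a stream of updates under regeneration. Two features matter here. An activation is useful only if its sender has already decoded, which leads to a different variational problem from the one in [14]. Also, successive versions share their activations and may share all but one of their initial holders. For fixed $k\geq 1$ and fixed rates, our contributions are as follows:

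- With memory and $s=n$, we give bounds for every network size. For $n=o(m)$ they show that the age is $\Theta((m/n)^{k/(k+1)})$, with an explicit constant if also $n\to\infty$.
- With memory, $s<n$ and $n=o(m)$, we show that the age is $\Theta((m/(n+\ln m))^{k/(k+1)})$. If $s=o(\ln m)$ or $n/\ln m\to\infty$, we find the constant and prove that no placement rule improves it, even with feedback.
- For $n=o(\ln m)$, it follows that rotating a single key reduces the age by an unbounded factor and is already asymptotically optimal. For $k=1$, we find the constant in closed form.
- Without memory and for $n=o(m)$, we show that regeneration gives no first-order gain.

Sec. II describes the model, and Sec. III treats a single version. Secs. IV and V analyze nodes with and without memory. Sec. VI evaluates the constants, Sec. VII compares with networks that do not regenerate, and Sec. VIII concludes.

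## II. System Model and Metric

We use the scalable homogeneous network of [1]. There are $m$ receiver nodes. Each directed edge $e_{ij}$ between them is activated by a Poisson process of rate $\lambda=\lambda_e/(m-1)$. The source generates version $\ell$ at the $\ell$th point $\tau_\ell$ of a Poisson process of rate $\lambda_s$. All these processes are independent. We write
$$r=k+1,\qquad \beta=k/r,\qquad \rho=\lambda_s/\lambda_e .$$
Throughout, $k\ge1$ and $r\le n<m$. Limits are taken as $m\to\infty$ with $k,\lambda_s,\lambda_e$ fixed, while $n$ and $s$ may depend on $m$.

Version $\ell$ is shared by a random polynomial $f_\ell$ of degree at most $k$ over a field with more than $m$ elements, and the key of node $i$ is $f_\ell(i)$. At time $\tau_\ell$, the nodes of $\mathcal K^\ell=\mathcal S\cup\mathcal M^\ell$ receive their keys. Here $\mathcal S$ is a fixed set of $s$ subscribers, and $\mathcal M^\ell$ is a uniformly random set of $n-s$ nonsubscribers, drawn independently for each $\ell$. Following [1], we speak of *total key subscription* if $s=n$ and of *partial key subscription* if $s<n$.

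A node *decodes* a version once it has $r$ distinct keys of it, counting its own. It is a *holder* of version $\ell$ if it belongs to $\mathcal K^\ell$ or has decoded that version. The second possibility is our only change to the model of [1].

In the *memory scheme*, nodes keep all keys and decode every version they can. When $e_{ij}$ is activated, node $j$ obtains $f_\ell(i)$ for every version $\ell$ that $i$ holds. In the *memoryless scheme*, all keys of version $\ell$ are discarded at time $\tau_{\ell+1}$. In both schemes, any $k$ channels carry at most $k$ keys of a version and so reveal nothing about it.

The version age $A_j(t)$ is the number of versions generated by time $t$ that are newer than the newest one decoded by node $j$. We study
$$\Delta(n,s)=\frac1m\sum_j\lim_{t\to\infty}\frac1t\int_0^tA_j(u)\,du$$
in the memory scheme, and its memoryless counterpart $\bar\Delta(n,s)$. If the system is run on the whole time axis, $A_j$ is stationary and ergodic. It agrees with the original process once $j$ has decoded a version generated after time $0$. Hence each time average equals the stationary mean $\mathbb E[A_j(0)]$ with probability 1.

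For lower bounds, we allow any *placement rule* that chooses the $n$-set $\mathcal K^\ell$ from the full history up to $\tau_\ell$, possibly at random. The age of such a rule is the lower limit of the expected time and node average of $A_j$.

## III. Preliminaries on Decoding Times

In the memory scheme, versions do not interfere with each other. The spreading of one version is also monotone. For fixed activation times, starting earlier, adding initial holders or adding nodes cannot delay any decoding. This follows by induction over the activations.

Consider one version with $n_0\ge r$ initial holders and $m'$ other nodes, with edge rate $\lambda$. Let $D_i$ be the time that node $i$ takes to decode it. Let $F_c$ be the distribution function of a sum of $c$ independent unit exponentials.

**Lemma 1.** *There is a coupling with independent variables $Q_i$, distributed as $F_k$ for initial holders and as $F_r$ for the other nodes, such that*
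$$\theta_{n_0}(Q_i)\le D_i\le\theta_{n_0-k}(Q_i)\quad\text{for all } i,\qquad \theta_d(u):=\frac1\lambda\int_0^u\frac{dv}{d+N(v)} .$$
*Here $N(v)$ is the number of non-initial nodes with $Q_i\le v$.*

**Proof:** Let $Z(t)$ be the number of holders. For a node $i$ that has not decoded, let $c_i(t)$ be the number of distinct keys it has received from other nodes. All these keys came from current holders. Thus $c_i$ increases at rate $\lambda(Z-c_i)$, with $c_i\le k$, if $i$ is non-initial. It increases at rate $\lambda(Z-1-c_i)$, with $c_i\le k-1$, if $i$ is initial. Both rates lie in $[\lambda(Z-k),\lambda Z]$.

Realize this Markov chain by running independent unit Poisson processes at these speeds. Node $i$ decodes when its integrated rate reaches $Q_i$, the $r$th or $k$th point of its process, respectively. Put $u^+(t)=\lambda\int_0^tZ$ and $u^-(t)=\lambda\int_0^t(Z-k)$. Then
$$u^-(D_i)\le Q_i\le u^+(D_i),\qquad n_0+N(u^-(t))\le Z(t)\le n_0+N(u^+(t)).$$
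By the second pair of inequalities, $\theta_{n_0}(u^+(t))$ has derivative at most 1 and $\theta_{n_0-k}(u^-(t))$ has derivative at least 1. So $\theta_{n_0}(u^+(t))\le t\le\theta_{n_0-k}(u^-(t))$. Now take $t=D_i$. ∎

Let $Q_{(1)}<Q_{(2)}<\cdots$ be the order statistics of the non-initial $Q_i$. By Lemma 1, the time at which $B$ non-initial nodes have decoded lies between $\theta_{n_0}(Q_{(B)})$ and $\theta_{n_0-k}(Q_{(B)})$. Summation by parts gives
$$\lambda\,\theta_d(Q_{(B)})=\sum_{j\ge1}\frac{Q_{(j\wedge B)}}{(d+j-1)(d+j)} . \tag{1}$$
By Rényi's representation of exponential order statistics [17], there are independent unit exponentials $E_i$ with
$$-\ln\big(1-F_r(Q_{(j)})\big)=\sum_{i\le j}\frac{E_i}{m'-i+1},\qquad 1\le j\le m'. \tag{2}$$

## IV. Age Analysis for Nodes with Memory

We first treat total key subscription, where the age depends on the mean decoding time. We then treat partial key subscription, where it depends on the rare versions that spread unusually fast.

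### A. Total Key Subscription

Define
$$R_d(c,m')=\int_0^\infty(1-F_c(u))\;\mathbb E\Big[\frac1{d+\mathrm{Bin}(m',F_r(u))}\Big]du$$
and
$$\mathcal R_d=(m-1)\rho\Big[\frac nmR_d(k,m-n)+\frac{m-n}mR_d(r,m-n-1)\Big].$$

**Theorem 1.** *For all $r\le n<m$, we have $\mathcal R_n\le\Delta(n,n)\le\mathcal R_{n-k}$. Moreover, $\Delta(n,s)\le\Delta(n,n)$ for every $s\le n$.*

**Proof:** The age $A_j(0)$ is at most the number of versions that $j$ has not decoded. The expectation of this number is $\lambda_s\int_0^\infty\Pr(D_j>x)dx=\lambda_s\mathbb E[D_j]$. By symmetry, its average over $j$ does not depend on $s$.

If $s=n$, all versions have the same initial holders. By monotonicity they are decoded in order, so the bound is an equality.

Finally, $\lambda\mathbb E[\theta_d(Q_j)]$ equals $R_d(k,m-n)$ for an initial holder and $R_d(r,m-n-1)$ for any other node. Lemma 1 completes the proof. ∎

**Corollary 1.1.** *Let $C_k=(r!)^{1/r}\,\dfrac{\pi/r}{\sin(\pi/r)}$. If $n=o(m)$, then*
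$$(1-o(1))\frac{\Gamma(n)}{\Gamma(n+\beta)}\le\frac{\Delta(n,n)}{C_k\,\rho\,m^\beta}\le(1+o(1))\frac{\Gamma(n-k)}{\Gamma(n-k+\beta)} .$$
*Thus $\Delta(n,n)=\Theta((m/n)^\beta)$, and $\Delta(n,n)\sim C_k\rho(m/n)^\beta$ if also $n\to\infty$.*

**Proof:** We have $\mathbb E[1/(d+\mathrm{Bin}(m',p))]=\int_0^1(1-y)^{d-1}(1-py)^{m'}dy$. Therefore
$$R_d(c,m')=m'^{-1/r}\int_0^1y^{\beta-1}(1-y)^{d-1}\chi(y)\,dy,$$
where
$$\chi(y)=(m'y)^{1/r}\int_0^\infty(1-F_c(u))(1-yF_r(u))^{m'}du .$$
The range $u>1$ contributes at most $r(m'y)^{1/r}e^{-m'yF_r(1)}$ to $\chi$. On $u\le1$, substitute $w=(m'y)^{1/r}u$. The integrand is then at most $\exp(-w^r/(e\,r!))$, and it tends to $\exp(-w^r/r!)$ as $m'y\to\infty$. Hence $\chi$ is uniformly bounded and tends to $(r!)^{1/r}\Gamma(1+1/r)$ as $m'y\to\infty$.

If $Y$ has the $\mathrm{Beta}(\beta,d)$ law and $d=o(m')$, then $m'Y\to\infty$ in probability. Since $\Gamma(1+1/r)\Gamma(\beta)=(\pi/r)/\sin(\pi/r)$, we obtain
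$$R_d(c,m')\sim C_k\,m'^{-1/r}\,\frac{\Gamma(d)}{\Gamma(d+\beta)},\qquad c\in\{k,r\}. \tag{3}$$
Substitute this into Theorem 1. ∎

### B. Partial Key Subscription

When $s<n$, a version can overtake older ones. This is called *early stopping* in [1]. We describe its effect by a variational problem.

Let $\psi(g)=g-1-\ln g$. For a measurable $g:(0,\infty)\to(0,1]$ and $\nu\ge0$, put
$$G(x)=\int_0^xg,\qquad I(g)=\int_0^\infty\psi(g(x))\,dx,\qquad J_\nu(g)=\int_0^\infty\frac{G(x)^{1/r}}{(\nu+x)^2}\,dx,$$
and define
$$\Phi(\nu)=\inf\{J_\nu(g):I(g)\le1\}.$$
Here $g$ describes how much the spacings $E_i$ in (2) are shortened, $I$ is the probabilistic cost, and $J_\nu$ is the resulting spreading time.

**Theorem 2.** *Let $r\le n=o(m)$, $0\le s<n$ and $L=\beta\ln m$.*

*(a) $\Delta(n,s)=\Theta\big((m/(n+\ln m))^\beta\big)$.*

*(b) If $n/L\to\nu<\infty$ and $(n-s)/L\to\nu'$, then*
$$\Phi(\nu)-o(1)\le\frac{\Delta(n,s)}{\rho\,(r!)^{1/r}(m/L)^\beta}\le\Phi(\nu')+o(1).$$
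*In particular, the ratio converges to $\Phi(\nu)$ if $s=o(\ln m)$.*

*(c) If $n/\ln m\to\infty$, then $\Delta(n,s)\sim C_k\rho(m/n)^\beta$.*

*The lower bounds in (a)–(c) hold for every placement rule.*

The reason for (b) is that about $e^L$ versions are spreading at any time. The age is set by the fastest of them, which is an event of probability about $e^{-L}$ for each. We need four lemmas to prove this. The first collects properties of $\Phi$.

**Lemma 2.** *The function $\Phi$ is nonincreasing, positive and finite on $[0,\infty)$. For $c>0$,*
$$\inf\{J_\nu(g):I(g)\le c\}=c^{-\beta}\Phi(\nu/c). \tag{4}$$
*Moreover, $(r!)^{1/r}\nu^\beta\Phi(\nu)\to C_k$ as $\nu\to\infty$.*

**Proof:** Monotonicity is clear. The function $g_c(x)=g(x/c)$ satisfies $I(g_c)=cI(g)$ and $J_\nu(g_c)=c^{-\beta}J_{\nu/c}(g)$, which gives (4). The function $\min(1,x^{2r-1})$ has finite $I$ and $J_0$, so $\Phi(0)<\infty$.

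On $(0,1]$ we have $\psi(g)\ge(1-g)^2/2$. By the Cauchy–Schwarz inequality, $I(g)\le1$ implies $(x-\sqrt{2x})^+\le G(x)\le x$. This gives positivity. After the substitution $x=\nu y$, it also gives
$$\nu^\beta\Phi(\nu)\to\int_0^\infty\frac{y^{1/r}}{(1+y)^2}dy=\frac{\pi/r}{\sin(\pi/r)} .\qquad∎$$

The next lemma gives the probability that one version spreads unusually fast. In it, $L$ is any sequence that tends to infinity.

**Lemma 3.** *Suppose that $m'\sim m$, $d\ge1$, $d/L\to\nu<\infty$, $B/L\to\infty$ and $B=o(m)$. Put $\sigma=(r!)^{1/r}(m/L)^\beta/\lambda_e$. For each $\varepsilon\in(0,1)$ there is $\delta=\delta(\varepsilon,\nu,k)\in(0,1)$ such that, for large $m$,*
$$\Pr\big(\theta_d(Q_{(B)})\le(1-\varepsilon)\Phi(\nu)\sigma\big)\le e^{-(1+\delta)L}, \tag{5}$$
$$\Pr\big(\theta_d(Q_{(B)})\le(1+\varepsilon)\Phi(\nu)\sigma\big)\ge e^{-(1-\delta)L}. \tag{6}$$

**Proof:** Let $W_j=E_1+\dots+E_j$. The event $W_B>2B$ has probability $e^{-\Omega(B)}$, which is negligible in both claims. Outside this event, (2) and $F_r(u)\sim u^r/r!$ give $Q_{(j)}=(1+o(1))(r!\,W_j/m)^{1/r}$, uniformly in $j\le B$. By (1),
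$$\theta_d(Q_{(B)})=(1+o(1))\,\sigma\hat J,\qquad \hat J:=\int_0^\infty\frac{(W_{\lceil Lx\rceil\wedge B}/L)^{1/r}}{(d/L+x)^2}\,dx .$$
It suffices to prove each claim with its own $\delta$ and take the smaller one.

*Proof of (5).* Choose $\delta>0$, then $\eta\in(0,1)$, then an integer $H$, such that $\int_0^\eta\psi(x^{2r-1})dx\le\delta$ and
$$(1+3\delta)^{-\beta}\Phi(\nu)-2\eta-(H\eta)^{-\beta}/\beta>(1-\varepsilon/2)\Phi(\nu).$$
Split $E_1,E_2,\dots$ into blocks of length $b=\lfloor\eta L\rfloor$. For $i\le H$, let $X_i$ be the minimum of 1 and the average of the $i$th block.

The Chernoff bound gives $\Pr(b\psi(X_i)\ge z)\le e^{-z}$. Thus $b\sum_i\psi(X_i)$ is stochastically dominated by a sum of $H$ independent unit exponentials. It follows that $\eta\sum_i\psi(X_i)\le1+2\delta$, except with probability at most $e^{-(1+2\delta-o(1))L}$. Assume that this inequality holds.

Since $Hb\le B$ for large $m$, we have $\hat J\ge(1-o(1))\Sigma$, where
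$$\Sigma=\sum_{i=1}^H\big(\eta(X_1+\dots+X_i)\big)^{1/r}\int_{i\eta}^{(i+1)\eta}\frac{dx}{(\nu+x)^2}.$$
Let $g$ equal $x^{2r-1}$ on $(0,\eta]$, equal $X_i$ on $(i\eta,(i+1)\eta]$ for $1\le i\le H$, and equal 1 afterwards. Then $I(g)\le1+3\delta$, so Lemma 2 gives $J_\nu(g)\ge(1+3\delta)^{-\beta}\Phi(\nu)$.

On $(i\eta,(i+1)\eta]$, for $0\le i\le H$, we have $G(x)\le\min(x,\eta)^{2r}+\eta(X_1+\dots+X_i)$. Everywhere, $G(x)\le x$. Subadditivity of the $r$th root now gives
$$J_\nu(g)\le2\eta+\Sigma+(H\eta)^{-\beta}/\beta .$$
Hence $\Sigma>(1-\varepsilon/2)\Phi(\nu)$, and (5) follows.

*Proof of (6).* By Lemma 2, there are $\delta>0$ and $g$ with $I(g)\le1-2\delta$ and $J_\nu(g)\le(1+\varepsilon/4)\Phi(\nu)$. Let $g_j$ be the average of $g$ on $((j-1)/L,j/L]$. Let $\widetilde\Pr$ be the law under which $E_1,\dots,E_B$ are independent exponentials with means $g_1,\dots,g_B$. By Jensen's inequality and dominated convergence,
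$$\widetilde{\mathbb E}[\hat J]\le\int_0^\infty\frac{G(x+1/L)^{1/r}}{(d/L+x)^2}dx\le J_{(d-1)/L}(g)\to J_\nu(g).$$
By Markov's inequality, the event $\hat J\le(1+\varepsilon/2)\Phi(\nu)$ has $\widetilde\Pr$-probability bounded away from zero.

The log-likelihood ratio is $\ln(d\widetilde\Pr/d\Pr)=\sum_j(E_j-E_j/g_j-\ln g_j)$. Under $\widetilde\Pr$, its mean is $\sum_j\psi(g_j)\le(1-2\delta)L$, by convexity of $\psi$. Its variance is $\sum_j(1-g_j)^2\le2L$. So it is at most $(1-3\delta/2)L$ with $\widetilde\Pr$-probability tending to 1. Therefore
$$\Pr\big(\hat J\le(1+\varepsilon/2)\Phi(\nu)\big)=\Omega\big(e^{-(1-3\delta/2)L}\big),$$
which gives (6). ∎

We next turn a bound for one version into a bound on the age. Let $q(T)=\frac1m\sum_j\Pr(D_j\le T)$ for a version with $n$ initial holders. By symmetry, $q(T)$ does not depend on which nodes they are.

**Lemma 4.** *With or without regeneration, every placement rule has age at least*
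$$\lambda_sT-(\lambda_sT+1)\sqrt{\lambda_sT\,q(T)}\qquad\text{for every }T>0 .$$

**Proof:** Fix $t\ge T$ and pick $j$ uniformly at random. Let $Y$ be the number of versions generated in $(t-T,t]$, and let $\mathcal E$ be the event that $j$ decodes one of them by time $t$. The activations after $\tau_\ell$ are independent of the history that determines $\mathcal K^\ell$. Hence $\Pr(\mathcal E)\le\lambda_sTq(T)$.

We have $A_j(t)\ge Y-Y\mathbf 1_{\mathcal E}$ and $\mathbb E[Y^2]\le(\lambda_sT+1)^2$. The Cauchy–Schwarz inequality gives the claim. ∎

For the upper bound, we need many versions that spread independently, although they may start with $n-1$ common holders. The last lemma shows that they acquire disjoint sets of holders in negligible time. We write w.h.p. for "with probability tending to 1".

**Lemma 5.** *Let $s<n=O(\ln m)$ and $0<\gamma<\beta$, and let $\sigma$ be as in Lemma 3 with $L=\beta\ln m$. There is a time $t_1=o(\sigma)$ at which, w.h.p., some $\lceil m^\gamma\rceil$ versions generated in $[0,t_1]$ have pairwise disjoint sets of $\max(r,n-s)$ holders each.*

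**Proof:** Fix $\gamma'\in(\gamma,\beta)$ and put $M=\lceil m^{\gamma'}\rceil$. W.h.p., the first $M$ versions are generated before $t_0=2M/\lambda_s=o(\sigma)$. A given $\mathcal M^\ell$ meets one of the other $M-1$ selected sets with probability at most $Mn^2/(m-s)=o(1)$. Keep the versions for which this does not happen. W.h.p. there are at least $M/2$ of them. If $n-s\ge r$, we are done.

Otherwise, condition on the selections. For each kept $\ell$, choose $y^\ell\in\mathcal M^\ell$ and $k$ further nodes $z^\ell_{1-k},\dots,z^\ell_0$ of $\mathcal K^\ell$. Take disjoint sets $V_1,\dots,V_{2r-1}$ of at least $m/(2r)$ nodes each, all outside $\mathcal K^1\cup\dots\cup\mathcal K^M$.

After $t_0$, take $2r-1$ consecutive time slots of length $h=\sigma/\ln m$, and let $t_1$ be the end of the last one. An edge is activated in a slot with probability $p=1-e^{-\lambda h}$. For large $m$,
$$mp^r\le1,\qquad mp^r=m^{-o(1)},\qquad mp^k=m^{1/r-o(1)}. \tag{7}$$

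In step $i$, the *senders* of version $\ell$ are the $r$ holders $y^\ell,z^\ell_{i-k},\dots,z^\ell_{i-1}$. The version *survives* the step if some node of $V_i$ is contacted by all of them during slot $i$. In that case, $z^\ell_i$ is the lowest-numbered such node, and it is a holder by the end of the slot. Versions that do not survive are dropped.

*Many versions survive.* In slot $i$, first reveal the edges that do not leave a node $y^\ell$. For each remaining version, the number of nodes of $V_i$ contacted by all its $k$ senders other than $y^\ell$ is $\mathrm{Bin}(|V_i|,p^k)$. By (7), the Chernoff bound and a union bound, w.h.p. all these numbers are at least $mp^k/(4r)$.

The nodes $y^\ell$ are distinct, and none is a sender of another version. So the versions now survive independently, each with probability at least $1-e^{-mp^r/(4r)}=m^{-o(1)}$. Applying the Chernoff bound in each step, we find that w.h.p. $m^{\gamma'-o(1)}$ versions survive all steps.

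*Few pairs collide late.* Say that $\ell\ne\ell'$ *collide* in step $i$ if both survive it and $z_i^\ell=z_i^{\ell'}$. Together they always have at least $r+1$ senders. Given the earlier slots, a collision therefore has probability at most $mp^{r+1}\le p$.

Now let $i\ge r$, and suppose that the pair collided in exactly $c$ of the $k$ preceding steps. Then it has $2r-c$ senders, so a collision in step $i$ has conditional probability at most $mp^{2r-c}\le p^{r-c}$. Each pattern of $c$ preceding collisions has probability at most $p^c$. Summing over the $2^k$ patterns, the pair collides in step $i$ with probability at most $2^kp^r\le2^k/m$.

The expected number of pairs that collide in one of the steps $r,\dots,2r-1$ is thus $O(m^{2\gamma'-1})$, and $2\gamma'-1<\gamma'$. Remove these pairs. W.h.p., $m^{\gamma'-o(1)}$ survivors remain, and their sets $\{z^\ell_r,\dots,z^\ell_{2r-1}\}$ are pairwise disjoint. ∎

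**Proof of Theorem 2:** *Lower bounds.* By Lemma 1, for every $B\le m-n$,
$$q(T)\le\frac{n+B}m+\Pr\big(\theta_n(Q_{(B)})\le T\big). \tag{8}$$
For (b), take $B=\lceil L^2\rceil$ and $T=(1-\varepsilon)\Phi(\nu)\sigma$. Since $T=O(m^\beta)=O(e^L)$, equations (5) and (8) give $Tq(T)\to0$. By Lemma 4, the age is at least $(1-o(1))\lambda_sT$. Let $\varepsilon\to0$.

For (c), fix $\nu>0$. Apply Lemma 3 with $n/\nu$ in place of $L$ and with $B=\lceil n(m/n)^{1/(2r)}\rceil$, and define $T$ in the same way. Then $T=\Theta((m/n)^\beta)$, so both $T(n+B)/m$ and $Te^{-n/\nu}$ tend to zero. Hence the age is at least
$$(1-\varepsilon-o(1))\,\rho\,(r!)^{1/r}\nu^\beta\Phi(\nu)\,(m/n)^\beta .$$
Let $\varepsilon\to0$ and $\nu\to\infty$, and use Lemma 2. Both arguments apply to every placement rule.

*Upper bounds.* The upper bound in (c) follows from Theorem 1 and Corollary 1.1.

For (b), put $n_0=\max(r,n-s)$, $d=n_0-k$ and $B=\lceil L^2\rceil$. Then $d\ge1$ and $d/L\to\nu'$. Fix $\varepsilon\in(0,1)$, take $\delta=\delta(\varepsilon,\nu',k)$ from Lemma 3, and put $T=(1+\varepsilon)\Phi(\nu')\sigma$. Apply Lemma 5 with $\gamma=(1-\delta/2)\beta$. W.h.p., at time $t_1$ we have $M_1=\lceil m^\gamma\rceil$ versions with disjoint holder sets $P_1,\dots,P_{M_1}$ of size $n_0$. Condition on the history up to $t_1$.

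We examine these versions one after another, each starting from time $t_1$. For the $i$th, choose $m'=m-M_1(n_0+B)\sim m$ nodes that lie outside $P_1\cup\dots\cup P_{M_1}$ and were not recruited in an earlier trial. Let the version spread from $P_i$ to these nodes only, until $B$ of them have decoded. Call these $B$ nodes its *recruits*.

A trial reveals only edges that leave $P_i$ or its recruits. The next trial therefore runs on unrevealed edges. By Lemma 1 and (6), each trial ends within time $T$ with conditional probability at least $m^{-(1-\delta)\beta}$. Since $M_1m^{-(1-\delta)\beta}\to\infty$, w.h.p. some trial does. By monotonicity, w.h.p. some version generated after time 0 has at least $B$ holders at time $t_1+T$ in the actual network.

This last event depends only on the history up to $t_1+T$. Given that history, Lemma 1 and (3) show that any given node decodes this version within a further expected time $O((m/B)^\beta)=o(\sigma)$.

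Put $T'=(1+2\varepsilon)\Phi(\nu')\sigma$. Call a window of length $T'$ *good* for $j$ if, within it, $j$ decodes a version generated in it. We have shown that a window is good with probability $p_j=1-o(1)$, uniformly in $j$. This event depends only on the randomness inside the window, so disjoint windows are independent.

Cut the past into such windows. The age $A_j(0)$ is at most the number of versions generated in the most recent good window or after it. Hence
$$\mathbb E[A_j(0)]\le\sum_{i\ge0}(1-p_j)^i\lambda_sT'=(1+o(1))\lambda_sT' .$$
Letting $\varepsilon\to0$ proves (b).

Finally, every sequence of parameters has a subsequence to which (b) or (c) applies. Since $\Phi$ is positive and finite, (a) follows. ∎

For $k=1$, the variational problem has an explicit solution.

**Proposition 1.** *Let $k=1$. For $\omega_0\in[0,\pi/2)$, put $\nu_0=\tan\omega_0$, $\Lambda=\pi-\omega_0+\nu_0$ and*
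$$I_0=\frac{(\pi-\omega_0)^2-\sin^2\omega_0}\Lambda-\nu_0\,\psi\Big(\frac{\nu_0\sin^2\omega_0}\Lambda\Big),$$
*where the last term is $0$ if $\omega_0=0$. Then $\Phi(\nu_0/I_0)=(\pi-\omega_0)\sqrt{I_0/\Lambda}$. In particular, $\Phi(0)=\pi$.*

**Proof:** For $\omega\in(\omega_0,\pi)$, define
$$w=1-(\omega-\omega_0+\nu_0)\cot\omega,\qquad v=\omega-\omega_0+\nu_0-\sin\omega\cos\omega .$$
Differentiation gives
$$v'=2\sin^2\omega,\qquad w'=v/\sin^2\omega,\qquad w''=2w/\sin^2\omega .$$
As $\omega\downarrow\omega_0$, we have $w\to0$, $w'\to\nu_0$ and $v\to\nu_0\sin^2\omega_0$. As $\omega\uparrow\pi$, we have $\Lambda-v=O((\pi-\omega)^3)$, while $w,w',w''$ have orders $(\pi-\omega)^{-1},(\pi-\omega)^{-2},(\pi-\omega)^{-3}$.

It follows that $v,w',w,w''$ are positive and that $x=w'(\omega)-\nu_0$ maps $(\omega_0,\pi)$ bijectively onto $(0,\infty)$. Define $g_*(x)=v/\Lambda$. Its integral is $G_*(x)=w^2/\Lambda$. Integration by parts gives
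$$J_{\nu_0}(g_*)=\frac1{\sqrt\Lambda}\int_{\omega_0}^\pi\frac{ww''}{w'^2}d\omega=\frac{\pi-\omega_0}{\sqrt\Lambda},$$
$$I(g_*)=\big[\psi(g_*)w'\big]_{\omega_0}^\pi+2\int_{\omega_0}^\pi(1-v/\Lambda)\,d\omega=I_0 .$$
Moreover, if $y$ corresponds to the angle $\omega_1$, then
$$\int_y^\infty\frac{dx}{2\sqrt{G_*(x)}\,(\nu_0+x)^2}=\sqrt\Lambda\int_{\omega_1}^\pi\frac{\sin^2\omega}{v^2}d\omega=\frac{1-g_*(y)}{2\sqrt\Lambda\,g_*(y)}. \tag{9}$$

Now let $g=g_*e^\varphi$ satisfy $I(g)\le I_0$. The function $\varphi(1-g_*)$ is integrable, because $|\varphi|\le\psi(g)+\psi(g_*)+2$ and $\int(1-g_*)dx<\infty$. Since $\psi(g)-\psi(g_*)\ge-\varphi(1-g_*)$, we have $\int\varphi(1-g_*)dx\ge0$.

By Jensen's inequality,
$$\sqrt{G(x)}\ge\sqrt{G_*(x)}\exp\Big(\frac{\int_0^xg_*\varphi}{2G_*(x)}\Big)\ge\sqrt{G_*(x)}+\frac{\int_0^xg_*\varphi}{2\sqrt{G_*(x)}} .$$
Fubini's theorem and (9) then give
$$J_{\nu_0}(g)\ge J_{\nu_0}(g_*)+\frac1{2\sqrt\Lambda}\int_0^\infty\varphi(1-g_*)\,dx\ge J_{\nu_0}(g_*).$$
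So $g_*$ is optimal under the constraint $I\le I_0$, and (4) gives the formula. For $\omega_0=0$, we have $\Lambda=I_0=\pi$. ∎

Theorem 2, Corollary 1.1 and Proposition 1 together give the following.

**Corollary 2.1.** *Let $r\le n=o(\ln m)$. For every $s<n$, including $s=n-1$, partial key subscription is asymptotically optimal among all placement rules, and $\Delta(n,s)/\Delta(n,n)\to0$. If $k=1$, then*
$$\Delta(n,s)\sim2\pi\,\frac{\lambda_s}{\lambda_e}\sqrt{\frac m{\ln m}} .$$

## V. Age Analysis for Nodes without Memory

Without memory, a version lives for an exponential time $U$ of rate $\lambda_s$. This is too short for regenerated keys to matter. Let $\bar\Delta^0(n,s)$ be the memoryless age without regeneration, which is computed in [1].

**Theorem 3.** *If $r\le n=o(m)$ and $0\le s\le n$, then $\bar\Delta(n,s)\sim\bar\Delta^0(n,s)=\Theta((m/n)^{k+1})$.*

**Proof:** Looking back from time 0, the elapsed part of the current version's life and the lives of the earlier versions are independent copies of $U$. These versions use disjoint sets of activations. So $A_j(0)$ is geometric with mean $1/\mu_j-1$, where $\mu_j=\Pr(D_j\le U)$.

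Put $\alpha=n/m$ and condition on the initial holders. Let $c=k$ if $j$ is one of them, and $c=r$ otherwise. Without regeneration, node $j$ succeeds with probability
$$\prod_{i=n-k}^{n-k+c-1}\frac{\lambda i}{\lambda i+\lambda_s}=\Theta(\alpha^c).$$
A nonsubscriber is selected with probability $O(\alpha)$, so its overall success probability is $\Theta(\alpha^r)$. This gives the order of $\bar\Delta^0$. It remains to show that regeneration adds only $o(\alpha^c)$ to the conditional success probability.

Let $T=\ln^2(1/\alpha)$, so that $\Pr(U>T)=o(\alpha^r)$. Until $j$ decodes, the other nodes evolve as if the edges into $j$ were deleted. In that process, let $Y$ be the number of non-initial nodes that decode by time $T$. Apply Lemma 1, omitting $j$ if it is not an initial holder, and put $Y'=N(5n\lambda T)$. If $Y'<4n$, then $\theta_n(5n\lambda T)>T$, and so $Y\le Y'$.

The variable $Y'$ is binomial with mean at most $n\xi$, where $\xi=O(\alpha^kT^r)\to0$. Hence
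$$\Pr(Y'\ge4n)\le(e\xi/4)^{4n}\le\xi^4=o(\alpha^r).$$
An additional success by time $T$ requires $c$ distinct holders, at least one of them non-initial, to contact $j$. The edges into $j$ are independent of the process above. So the probability that this happens and $Y'<4n$ is at most
$$\mathbb E[Y'](5n)^{c-1}(\lambda T)^c=O(\xi T^c\alpha^c)=o(\alpha^c).\qquad∎$$

## VI. Discussion and Numerical Results

The numbers in this section are evaluations of the formulas above for $k=1$, not simulations.

For $n=s=8$, the age without regeneration is asymptotic to $(1/7+1/8)\rho m$ by [1, Cor. 1.1]. With regeneration, Corollary 1.1 places it between $0.79\rho\sqrt m$ and $0.86\rho\sqrt m$ for large $m$.

Table I shows the further gain from random selection when $n\sim(\nu/2)\ln m$ and $s=o(\ln m)$. The last column is the limit of $\Delta(n,s)/\Delta(n,n)$, which equals $2\sqrt\nu\,\Phi(\nu)/\pi$.

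**Table I. Values from Proposition 1**

| $\omega_0$ | $\nu$ | $\Phi(\nu)$ | Age ratio |
|---|---|---|---|
| $\pi/12$ | 0.18 | 1.98 | 0.53 |
| $\pi/6$ | 0.70 | 1.33 | 0.71 |
| $\pi/4$ | 2.21 | 0.86 | 0.82 |
| $\pi/3$ | 7.76 | 0.51 | 0.90 |

The function $\Phi$ falls steeply from $\Phi(0)=\pi$, so the limit in Corollary 2.1 is approached slowly. For $n=8$, that formula drops below the total key subscription bound only when $\ln m$ exceeds about 50. It should not be used as an approximation at moderate sizes.

## VII. Discussion on the Value of Regeneration

A better placement of the keys cannot replace regeneration.

**Proposition 2.** *If $r\le n=o(m)$ and nodes have memory but do not regenerate, then every placement rule has age $\Omega((m/n)^{(k+1)/(k+2)})$.*

**Proof:** A node now needs contacts from $r$ initial holders, or from $k$ if it is one itself. Hence $q(T)\le(n\lambda T)^r+\frac nm(n\lambda T)^k$. Take $T=c(m/n)^{r/(r+1)}$ with a small constant $c>0$. Then $\lambda_sTq(T)\le1/4$ for large $m$, and Lemma 4 gives the claim. ∎

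Since $k/(k+1)<(k+1)/(k+2)$, regeneration with permanent subscribers already improves on every placement rule without regeneration by a power of $m/n$. By Theorem 3, this gain requires memory.

## VIII. Conclusion

We have studied threshold-coded gossip in which a node that decodes an update starts to send its own key. For fixed $k$, fixed rates and $n=o(m)$, we have determined the order of the version age for every number of subscribers, with and without memory. With memory and $n=o(\ln m)$, one randomly placed key changes this order and attains the optimal constant.

In two cases we only bound the constant from both sides: total key subscription with bounded $n$, and partial key subscription with both $n$ and $s$ of order $\ln m$. For $k\ge2$, we have no closed form for $\Phi$. Our lower bounds do not cover protocols in which nodes forward the keys of other nodes. Regeneration on sparse graphs, and with a bounded number of keys per message, is also left open.
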